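\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Dimension-Free Superlinear Convergence of Newton Methods with Proximal Gradient Steps for Sparse Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast Newton-type methods solve noisy sparse estimation problems in high dimensions. Their known superlinear convergence holds in a neighborhood that shrinks as the number $n$ of variables grows. We prove that if each semismooth Newton step is followed by a fixed number of proximal gradient steps, then the expected error per variable after $k$ iterations is at most $Ce^{-ck^2}$, from a cold start and with constants independent of $n$. This holds for $L_1$ and group regularization under short-range correlations of any strength, with no bound on the sparsity. The lasso is solved exactly in $O(\sqrt{\log n})$ iterations, and we extend this count to dense Gaussian designs with correlated columns. Both orders are optimal among methods that select variables by the optimality conditions. In contrast, Newton steps alone can converge only linearly and require $\Omega(\log n)$ iterations.
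\end{abstract}

\section{Introduction}
Data sets in statistics and machine learning often contain many correlated variables and a noisy response. Sparse estimation selects some of these variables by solving a convex optimization problem. Newton-type methods often solve this problem in very few iterations, even when the number of variables is large, and superlinear convergence is the usual explanation.

In this paper, we ask whether that explanation remains valid as the dimension grows. We consider
\begin{align}\label{eq:problem}
\min_{x\in\R^n}\; f(x)-b^Tx+g(x),\qquad g(x)=\lambda\sum_i\|x_i\|_2,
\end{align}
where $f$ is smooth and strongly convex, $\lambda>0$, and the $x_i$ are disjoint groups of variables. The choice $f(x)=\frac12\|Ax\|_2^2$, $b=A^Ty$ gives the group lasso, and groups of size one give the lasso. Noise in the response $y$ makes $b$ random.

The semismooth Newton method is applied to the fixed-point equation of the proximal gradient method \citep{patrinos,xiao}. \citet{shimmura} call it the linear Newton method. They prove its local quadratic convergence for every step parameter, and they leave open what happens when the initial value is not close to the solution. Recent globalizations combine global convergence with asymptotic superlinear convergence \citep{zeng,alphonse}. However, the local argument for (\ref{eq:problem}) applies only after all variables have been selected correctly. With noise, some variable can be within $O(1/n)$ of the selection threshold with high probability. Linear convergence then guarantees correct selection only after $O(\log n)$ iterations, which the proximal gradient method already achieves \citep{nutini}.

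Stronger results are available under additional structure. Mesh-independent superlinear convergence is known when the Hessian is a multiple of the identity plus a smoothing operator \citep{hik,hu}. Even a tridiagonal Toeplitz correlation matrix lacks this structure, and in obstacle problems, which also lack it, iteration counts grow under mesh refinement \citep{papadopoulos}. The global guarantees of \citet{huang} require an incoherent design and a strong sparse signal. The smoothed analysis of \citet{cortild} treats smooth problems, where the perturbation improves the condition number. To our knowledge, no dimension-free superlinear rate was known for strongly correlated designs in which a positive fraction of the variables is active.

This study makes three contributions.
\begin{enumerate}
\item For short-range correlations, we prove that alternating one Newton step with a fixed number of proximal gradient steps gives the dimension-free rate $e^{-ck^2}$. Quadratic convergence begins within $O(\sqrt{\log n})$ iterations, and the lasso is then solved exactly (Theorem \ref{thm:main}).
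\item We prove the same iteration count for correlated Gaussian designs whose sample size is proportional to $n$. With a ridge term, there may be fewer samples than variables (Theorem \ref{thm:gauss}).
\item We prove matching lower bounds in the setting of Theorem \ref{thm:main} (Theorem \ref{thm:chain}). We also show that dimension-free superlinear convergence fails if we remove either the proximal gradient steps or the short-range assumption (Theorems \ref{thm:wave} and \ref{thm:tree}).
\end{enumerate}
Thus, two steps that are each only linearly convergent in high dimensions become superlinear when they are alternated. The alternation itself is a familiar strategy \citep{more,wen,patrinos}; the rates are what is new.

Section \ref{sec:background} gives the assumptions and three lemmas. Section \ref{sec:newton} describes the method and proves its convergence, and Section \ref{sec:gauss} treats Gaussian designs. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusion} discusses limitations. The two longer proofs are in the appendix.

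\section{Background}\label{sec:background}
\subsection{Proximal Gradient and Linear Newton Steps}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Inequalities between vectors are componentwise. For $\nu>0$, let $\tau=\nu\lambda$, and let $\pi$ be the proximal map of $\nu g$:
\[
\pi(z)_i=(1-\tau/\|z_i\|)_+z_i .
\]
Both $\pi$ and $I-\pi$ are nonexpansive on each group. We define
\[
z(x)=x-\nu(\nabla f(x)-b),\qquad F_\nu(x)=x-\pi(z(x)).
\]
The solution $x^*$ of (\ref{eq:problem}) is the unique zero of $F_\nu$, and we put $z^*=z(x^*)$. The proximal gradient step is $x\mapsto\pi(z(x))$. The linear Newton step is
\begin{align}\label{eq:newton}
x\mapsto x-(I-VT)^{-1}F_\nu(x),\qquad T=I-\nu\nabla^2f(x),\quad V\in\partial_B\pi(z(x)).
\end{align}
Here, $V$ is block diagonal and $\|V\|\le1$. Its $i$-th block is the Jacobian of the \emph{inner branch} $z_i\mapsto0$ if $\|z_i\|<\tau$, and of the \emph{outer branch} $z_i\mapsto z_i-\tau z_i/\|z_i\|$ if $\|z_i\|>\tau$. Either branch may be used if $\|z_i\|=\tau$.

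\subsection{Assumptions}
The groups have size at most $p$ and are labeled by distinct points of $\mathbb Z^D$, such as times or locations. We fix $s>D$ and define, for a block matrix $B$,
\[
\omega_{ij}=(1+|i-j|)^{-s},\qquad \|B\|_*=\max_{i,j}\|B_{ij}\|/\omega_{ij}.
\]
We assume the following for some positive $\mu,L,\sigma,C_0$.
\begin{itemize}
\item[(A1)] $f$ is twice continuously differentiable, $\nabla f(0)=0$, $\mu I\preceq\nabla^2f\preceq LI$, and $0<\nu\le1/L$.
\item[(A2)] For all $x,h\in\R^n$ and all $i$, we have $\|\nabla^2f(x)\|_*\le C_0$ and
\[
\|[\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h]_i\|\le C_0\sum_j\omega_{ij}\|h_j\|^2 .
\]
\item[(A3)] $\E e^{\|b_i\|/C_0}\le2$ for all $i$. For each set $U$ of groups, containing $n_U$ variables, $b_U$ has a conditional density at most $\sigma^{-n_U}$ given $b_{U^c}$.
\end{itemize}
For example, let $A$ be a fixed design such that $A^TA\succeq\mu I$ and the entries of $A^TA$ are $O(\omega_{ij})$. Let $y$ be $Ax^\circ$ plus white Gaussian noise of a fixed variance, where $x^\circ$ has bounded entries. Then the lasso and group lasso satisfy (A1)--(A3) for $\nu\le1/L$. The ratio $L/\mu$ may be any fixed number, and $x^\circ$ may have any number of nonzero or small entries.

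Below, $c,C>0$ may change from line to line. They depend only on $\mu,L,\nu,\lambda,\sigma,p,D,s,C_0$, and never on $n$.

\subsection{Products of Short-Range Matrices}
By the triangle inequality, $\min\{\omega_{ih},\omega_{hj}\}\le2^s\omega_{ij}$. Hence,
\begin{align}\label{eq:conv}
\sum_h\omega_{ih}\omega_{hj}\le C\omega_{ij}.
\end{align}
The next lemma adapts the argument behind the inversion theorem of \citet{jaffard} to products of different matrices.

\begin{lemma}\label{lem:product}
Let $0<\rho<1$ and $K\ge1$. Every product $\Pi$ of $l\ge0$ matrices $B$ with $\|B\|\le\rho$ and $\|B\|_*\le K$ satisfies $\|\Pi\|_*\le C'\rho^{l/2}$, where $C'$ depends only on $\rho,K,s,D$.
\end{lemma}
\begin{proof}
Choose $\gamma<1$ with $\gamma s>D$. For any $B$, we have $\|B_{ij}\|\le\|B\|^{1-\gamma}(\|B\|_*\omega_{ij})^\gamma$. The row and column sums of these norms are therefore at most $C\|B\|^{1-\gamma}\|B\|_*^\gamma$. We split $\sum_hB_{ih}B'_{hj}$ according to which of $\omega_{ih},\omega_{hj}$ is smaller and obtain
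\[
\|BB'\|_*\le C\left(\|B\|_*\|B'\|_*^\gamma\|B'\|^{1-\gamma}+\|B'\|_*\|B\|_*^\gamma\|B\|^{1-\gamma}\right).
\]
Let $c_l\ge1$ be the supremum of $\rho^{-l'}\|\Pi\|_*$ over products of length $l'\le l$. Then $c_1\le K/\rho$ and $c_{2l}\le Cc_l^{1+\gamma}$. Thus, $\log c_l=O(l^{\log_2(1+\gamma)})=o(l)$, which proves the claim.
\end{proof}

By a Neumann series, the lemma also bounds $\|B^{-1}\|_*$ when $B$ is symmetric, $cI\preceq B\preceq CI$, and $\|B\|_*\le C$.

\subsection{Margins}
We call $d_i=\big|\|z_i^*\|-\tau\big|$ the \emph{margin} of group $i$. For $a\ge0$, let
\[
\phi_i(a)=\max\big\{d_i\one\{d_i\le a\},\ \min\{a,a^2\}\big\}.
\]
This function is nondecreasing and satisfies $\phi_i(a)\le a$. For a vector $a$, we write $\phi(a)=(\phi_i(a_i))_i$. The next lemma shows that the cost of selecting a group wrongly is its margin, even when the current error is much larger.

\begin{lemma}\label{lem:linear}
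If $V\in\partial_B\pi(z)$, then $\|[\pi(z)-\pi(z^*)-V(z-z^*)]_i\|\le C\phi_i(\|z_i-z_i^*\|)$.
\end{lemma}
\begin{proof}
Let $a=\|z_i-z_i^*\|$. If $a\ge\tau/2$, the left side is at most $2a\le C\min\{a,a^2\}$. Otherwise, let $\psi$ be the branch used at $z_i$. Its second derivative is bounded on the segment from $z_i$ to $z_i^*$. By Taylor's theorem, the left side is at most $\|\psi(z_i^*)-\pi(z^*)_i\|+Ca^2$. If the first term is nonzero, then it equals $d_i$, and the segment meets the sphere of radius $\tau$, so $d_i\le a$.
\end{proof}

Small margins are jointly unlikely. The following lemma is in the spirit of the isolation bounds of smoothed analysis \citep{beier}. It does not use (A2).

\begin{lemma}\label{lem:margin}
Under (A1) and the density condition in (A3), $z_U^*$ has a density at most $(2/(\nu\sigma))^{n_U}$. This is also true for $g=0$. In particular, for any $\epsilon_i>0$,
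\begin{align}\label{eq:spread}
\Prob(d_i\le\epsilon_i\ \text{for all }i\in U)\le\prod_{i\in U}C\epsilon_i .
\end{align}
\end{lemma}
\begin{proof}
Fix $b_{U^c}$, and define
\[
\tilde f(u)=\min_w\{f(u,w)-b_{U^c}^Tw+g(0,w)\}.
\]
This function is convex. At each point, it is touched from above by a function with an $L$-Lipschitz gradient. Hence, $\nabla\tilde f$ exists and is $L$-Lipschitz, and $\nabla\tilde f(x_U^*)=[\nabla f(x^*)]_U$. The definition of $z^*$ gives
\[
\nu b_U=N(z_U^*),\qquad N(z):=z-\pi(z)+\nu\nabla\tilde f(\pi(z)).
\]
The map $N$ does not depend on $b_U$ and is $2$-Lipschitz, so it multiplies volumes by at most $2^{n_U}$. Since $z_U^*\in S$ implies $\nu b_U\in N(S)$, the density bound follows. In (\ref{eq:spread}), we may discard the indices with $\epsilon_i>1$. Each remaining condition puts $z_i^*$ in a shell of volume at most $C\epsilon_i$.
\end{proof}

\section{Linear Newton Method with Proximal Gradient Steps}\label{sec:newton}
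\subsection{Procedure}
Algorithm \ref{alg:main} uses one linear system and $q+1$ gradients per iteration. For $q=0$, it is the linear Newton method of \citet{shimmura}.

\begin{algorithm}[h]
\caption{(Linear Newton Method with Proximal Gradient Steps) input: $x^{(0)},\nu,q$}\label{alg:main}
For $k=0,1,\ldots$, perform the following steps.
\begin{enumerate}
\item (Newton step) Apply (\ref{eq:newton}) to $x^{(k)}$ to obtain $\tilde x^{(k)}$.
\item (Proximal gradient steps) Starting from $\tilde x^{(k)}$, apply $x\mapsto\pi(z(x))$ a total of $q$ times to obtain $x^{(k+1)}$.
\end{enumerate}
\end{algorithm}

\subsection{Propagation of Errors}
We measure the error of group $i$ by
\[
a_i^{(k)}=\max\{\|x_i^{(k)}-x_i^*\|,\ \|z(x^{(k)})_i-z_i^*\|\}.
\]
Let $W_{ij}=\omega_{ij}/\sum_{h\in\mathbb Z^D}(1+|h|)^{-s}$. The matrix $W$ is deterministic and symmetric, and its row sums are at most one.

\begin{proposition}\label{prop:step}
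Suppose that (A1) and (A2) hold, and let $\rho=1-\nu\mu/2$. Then, for every $b$ and $x^{(0)}$,
\[
a^{(k+1)}\le\frac\theta2W\phi(a^{(k)}),\qquad\theta=C\rho^{q/2}.
\]
\end{proposition}
\begin{proof}
Write $x=x^{(k)}$ and $z=z(x)$. Since $x^*=\pi(z^*)$, (\ref{eq:newton}) gives
\begin{align}\label{eq:delta}
\tilde x^{(k)}-x^*=\sum_{l\ge0}(VT)^l\delta,\qquad\delta:=\pi(z)-\pi(z^*)-VT(x-x^*).
\end{align}
With $h=x^*-x$, we have
\[
\delta=[\pi(z)-\pi(z^*)-V(z-z^*)]+\nu V[\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h].
\]
Lemma \ref{lem:linear} bounds the first term. For the second, split $h$ into its blocks of norm at most one and its other blocks. Apply the remainder bound in (A2) to the former and the Hessian bound to the latter. This gives $\|\delta_i\|\le C\sum_j\omega_{ij}\phi_j(a_j^{(k)})$.

At any point $u$, we can write
\[
z(u)-z^*=\bar T(u-x^*),\qquad\pi(z(u))-x^*=\Lambda\bar T(u-x^*),
\]
where $\bar T$ is an average of $I-\nu\nabla^2f$ over a segment, and $\Lambda$ is block diagonal with $\|\Lambda\|\le1$. The matrices $VT$, $\bar T$, and $\Lambda\bar T$ satisfy the hypotheses of Lemma \ref{lem:product}. Both $x^{(k+1)}-x^*$ and $z(x^{(k+1)})-z^*$ have the form $\sum_{l\ge q}\Pi_l\delta$, where $\Pi_l$ is a product of $l$ or $l+1$ such matrices. Hence, $a_i^{(k+1)}\le C\rho^{q/2}\sum_j\omega_{ij}\|\delta_j\|$, and (\ref{eq:conv}) completes the proof.
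\end{proof}

For large $q$, this already gives global linear convergence. To obtain more, we trace an error backward in time. It can have decayed slowly only by passing through distinct groups whose margins decrease geometrically, and such a chain is very unlikely. Counting paths with monotone random labels is familiar from local algorithms \citep{nguyen}. The perturbation $\eta$ below is needed only in Section \ref{sec:gauss}.

\begin{proposition}\label{prop:path}
Let $0<\theta\le1/2$ and $M\ge1$, and suppose that (\ref{eq:spread}) holds for $|U|\le k$. There is a nonnegative vector $\Gamma^{(k)}$, determined by $\theta$, $M$, and the margins, such that
\begin{align}\label{eq:gamma}
\E\Gamma_i^{(k)}\le(CM)^k\theta^{k(k+1)/2}
\end{align}
and the following holds. Any nonnegative vectors with $a^{(t+1)}\le\frac\theta2W\phi(a^{(t)})+\eta^{(t)}$ for $0\le t<k$ satisfy
\begin{align}\label{eq:path}
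a^{(k)}\le M\Gamma^{(k)}+(\theta W)^k\hat a+2\sum_{t<k}(\theta W)^{k-1-t}\eta^{(t)},
\end{align}
where $\hat a_i=a_i^{(0)}\one\{a_i^{(0)}>M\}$.
\end{proposition}
\begin{proof}
Let $r^{(t)}=\phi(a^{(t)})$. In the bound for $a_i^{(t+1)}$, the indices $j$ with $\theta r_j^{(t)}<a_i^{(t+1)}$ contribute at most $a_i^{(t+1)}/2$. Moving them to the left side gives $a^{(t+1)}\le G^{(t)}a^{(t)}+2\eta^{(t)}$, where
\[
G_{ij}^{(t)}=\theta W_{ij}\frac{r_j^{(t)}}{a_j^{(t)}}\one\{a_i^{(t+1)}\le\theta r_j^{(t)}\}\le\theta W_{ij}
\]
and $0/0=0$. After iterating this inequality, it remains to bound $G^{(k-1)}\cdots G^{(0)}(a^{(0)}-\hat a)$.

Expand its $i$-th entry over paths $i_0,\ldots,i_k=i$, and put $\epsilon_t=M\theta^t$. On a path with a nonzero contribution,
\[
0<r_{i_t}^{(t)}\le a_{i_t}^{(t)}\le\epsilon_t\qquad(t<k),
\]
and $r_{i_t}^{(t)}$ is strictly decreasing in $t$. Let $S$ be the set of $t<k$ with $r_{i_t}^{(t)}=d_{i_t}$. The groups $i_t$, $t\in S$, have different margins, so they are distinct. For $t\notin S$, the definition of $\phi$ gives $r_{i_t}^{(t)}/a_{i_t}^{(t)}\le a_{i_t}^{(t)}\le\epsilon_t$. Therefore, (\ref{eq:path}) holds with
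\[
\Gamma_i^{(k)}=\theta^k\sum_{i_0,\ldots,i_{k-1}}\ \prod_{t<k}W_{i_{t+1}i_t}\ \sum_S\ \prod_{t\notin S}\epsilon_t\prod_{t\in S}\one\{d_{i_t}\le\epsilon_t\},
\]
where $S$ ranges over the subsets of $\{0,\ldots,k-1\}$ on which $t\mapsto i_t$ is injective. By (\ref{eq:spread}), the sum over $S$ has expectation at most $\prod_{t<k}(1+C)\epsilon_t$. The path weights sum to at most one, so (\ref{eq:gamma}) follows.
\end{proof}

\subsection{Convergence}
We now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) hold and that $\|x_i^{(0)}\|\le C_0$ for all $i$. There are constants $q_0,c,C$, independent of $n$, such that Algorithm \ref{alg:main} with $q\ge q_0$ has the following properties.
\begin{enumerate}
\item For every $k\ge0$,
\[
\max_i\E\|x_i^{(k)}-x_i^*\|\le Ce^{-cqk^2}.
\]
\item Let $0<\beta<1$ and $k_0=\lceil C\sqrt{\log(2n/\beta)/q}\,\rceil$. With probability at least $1-\beta$,
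\[
\max_i\|x_i^{(k_0+l)}-x_i^*\|\le2^{-2^l}\qquad\text{for all }l\ge0.
\]
If $f$ is quadratic and $g=\lambda\|\cdot\|_1$, then $x^{(k_0+1)}=x^*$ on the same event.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\nabla f(0)=0$ and $\pi(0)=0$, we have $z^*=\bar Tx^*+\nu b$ and $x^*=\Lambda z^*$ for matrices of the kind used in Proposition \ref{prop:step}. Thus, $z^*=\nu\sum_l(\bar T\Lambda)^lb$. Lemma \ref{lem:product} and (\ref{eq:conv}) give $a_i^{(0)}\le C+C\sum_jW_{ij}\|b_j\|$. By (A3) and Jensen's inequality, $\E e^{ca_i^{(0)}}\le C$. Propositions \ref{prop:step} and \ref{prop:path} now yield
\[
\E a_i^{(k)}\le M(CM)^k\theta^{k(k+1)/2}+Ce^{-cM}\qquad(M\ge1).
\]
Take $M=\theta^{-k/4}$, and choose $q_0$ so that $\theta\le1/e$, $\theta\le\rho^{q/4}$, and $C\theta^{1/4}\le1$. The first term equals $(C\theta^{1/4})^k\theta^{k^2/4}\le\theta^{k^2/4}$. With $u=k\log(1/\theta)$, the second term is $C\exp(-ce^{u/4})\le Ce^{-u^2}\le C\theta^{k^2}$. Hence, $\E a_i^{(k)}\le Ce^{-cqk^2}$, which proves the first claim.

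Let $\epsilon=c\beta/n\le1/2$. By (\ref{eq:spread}), $\min_id_i>\epsilon$ with probability at least $1-\beta/2$. By Markov's inequality and the choice of $k_0$, $\|a^{(k_0)}\|_\infty\le\epsilon$ with probability at least $1-\beta/2$. Suppose that both events occur. Proposition \ref{prop:step} shows that $\|a^{(k)}\|_\infty$ is nonincreasing, so $a_i^{(k)}<d_i$ for all $i$ and $k\ge k_0$. The same proposition then gives $\|a^{(k+1)}\|_\infty\le\|a^{(k)}\|_\infty^2$.

In the last case of the theorem, $z(x^{(k_0)})$ and $z^*$ lie in the interior of the same affine piece of $\pi$, and $z(\cdot)$ is affine. Hence, $\delta=0$ in (\ref{eq:delta}).
\end{proof}

For fixed $q$, the method thus reaches accuracy $\epsilon$ in $O(\sqrt{\log n}+\log\log(1/\epsilon))$ iterations with probability at least $1-1/n$. No line search is used.

\section{Dense Gaussian Designs}\label{sec:gauss}
If the design is random and the sample size is proportional to $n$, then the off-diagonal entries of $A^TA$ fluctuate by about $n^{-1/2}$ at all distances. Assumption (A2) fails, and the fluctuation is not small in the operator norm. We show that the iteration count remains valid.

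\subsection{Model}
Let $A\in\R^{m\times n}$ have independent $N(0,\Sigma/m)$ rows, and let $y=Ax^\circ+\sigma w$ with an independent $w\sim N(0,I)$. We consider
\begin{align}\label{eq:net}
\min_x\;\frac12\|Ax-y\|^2+\frac{\lambda_2}2\|x\|^2+\lambda\|x\|_1 .
\end{align}
This is (\ref{eq:problem}) with Hessian $H=A^TA+\lambda_2I$ and $b=A^Ty$. We label the variables by $1,\ldots,n$, take $D=1$ and $s=2$, and use the submultiplicative norm $\|B\|_e=\max_i\sum_j|B_{ij}|e^{|i-j|/C_0}$. We assume the following.
\begin{itemize}
\item[(B)] $\Sigma\succeq I/C_0$, $\|\Sigma\|_e\le C_0$, $\|x^\circ\|_\infty\le C_0$, $0\le\lambda_2\le C_0$, and $m\ge n/C_0$. In addition, $m\ge2n$ or $\lambda_2\ge1/C_0$.
\end{itemize}
This includes the common model $\Sigma_{ij}=\gamma^{|i-j|}$ for any fixed $|\gamma|<1$. We fix $\nu$ small enough, in terms of $C_0$, that $\nu\|H\|\le1$ with high probability. Here, ``with high probability'' means with probability tending to one as $n\to\infty$, uniformly under (B).

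\subsection{Convergence}
Let $T=I-\nu H$, $V^*=\nabla\pi(z^*)$, and $Q_j=T(V^*T)^j$. On small sets of variables, these matrices behave like short-range matrices. The difficulty is that $V^*$ depends on $A$.

\begin{proposition}\label{prop:gauss}
Suppose that (B) holds. For $A$ in a set of high probability, (\ref{eq:spread}) holds conditionally on $A$ for $|U|\le\log n$. Moreover, with high probability, $\|x^*\|_\infty\le C\sqrt{\log n}$, and for each $0\le j\le\log n$ there is a matrix $K_j$ such that
\begin{align}\label{eq:flat}
\|K_j\|_e\le C^{j+1},\qquad\|(Q_j-K_j)_{UU}\|\le C^{j+1}\sqrt{\frac{|U|\log n}{n}}\quad\text{for all }U.
\end{align}
\end{proposition}

The wrongly selected variables form a small set, so (\ref{eq:flat}) allows us to apply Proposition \ref{prop:path} with a perturbation of higher order.

\begin{theorem}\label{thm:gauss}
Suppose that (B) holds. There is a constant $q_0$ such that, for each fixed $q\ge q_0$, Algorithm \ref{alg:main} with $x^{(0)}=0$ finds the exact solution of (\ref{eq:net}) in $O(\sqrt{\log n})$ iterations with high probability.
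\end{theorem}

The proofs are in Appendices \ref{app:structure} and \ref{app:gauss}.

\section{Lower Bounds}\label{sec:lower}
In this section, $f(x)=\frac12x^THx$ and $g=\|\cdot\|_1$. The law $b\sim N(0,H)$ corresponds to a response that is pure standard Gaussian noise. The optimality condition gives $Hx^*\ge b-\one$, where $\one$ is the vector of ones. Thus, if $H^{-1}$ has nonnegative entries,
\begin{align}\label{eq:compare}
x^*\ge H^{-1}(b-\one).
\end{align}

\subsection{Optimality of the Rate}
We use an analogue of the span and zero-respecting models, together with their chain construction \citep{nesterov,carmon}.

\begin{definition}
A \emph{selection method} generates points $u^{(0)}=0,u^{(1)},\ldots$ such that $u_i^{(N)}\ne0$ only if $|(Hu^{(t)}-b)_i|\ge1$ for some $t<N$.
\end{definition}

One step consists of one check of the optimality conditions, followed by any computation on the variables selected so far. The class contains the proximal gradient method and its accelerated version. It contains the Newton and hybrid quasi-Newton methods of \citet{shimmura}, with any step sizes. It also contains working-set methods that add all violating variables and solve the restricted problem exactly. Algorithm \ref{alg:main}, started at zero, uses $N=(q+1)k$ steps for $k$ iterations.

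\begin{theorem}\label{thm:chain}
For all $n>N\ge1$, there is a tridiagonal $H$ with spectrum in $[1/2,3/2]$ such that, for $b\sim N(0,H)$, every selection method satisfies
\[
\frac1n\E\|u^{(N)}-x^*\|_1\ge e^{-CN^2}.
\]
If $N\le c\sqrt{\log n}$, then with probability tending to one, no selection method reaches $x^*$ within $N$ steps. The constants are absolute.
\end{theorem}
\begin{proof}
Let $H$ have $\lfloor n/\ell\rfloor$ diagonal blocks of size $\ell=N+1$, completed by an identity block. Each block has $1$ on the diagonal and $-1/4$ next to it. By the Neumann series, its inverse is nonnegative, has row sums at most $2$, and has $(\ell,1)$ entry at least $4^{1-\ell}$.

Within one block, consider the event
\[
2\le b_1\le3,\qquad1-4^{-\ell}\le b_j<1\quad(2\le j\le\ell).
\]
The Gaussian density is at least $e^{-C\ell}$ on this set, so its probability is at least $e^{-C\ell^2}$. On this event, (\ref{eq:compare}) gives $x_\ell^*\ge2\cdot4^{-\ell}$. However, a variable $j\ge2$ cannot be selected until one of its neighbors is nonzero. By induction, $u_j^{(t)}=0$ for $j>t$, and in particular $u_\ell^{(t)}=0$ for $t\le N$.

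Summing over the blocks proves the first claim. The blocks are independent, and $\lfloor n/\ell\rfloor e^{-C\ell^2}\to\infty$ for $N\le c\sqrt{\log n}$. This proves the second claim.
\end{proof}

These problems satisfy (A1)--(A3) with absolute constants. Hence, for fixed $q$, the orders $k^2$ and $\sqrt{\log n}$ in Theorem \ref{thm:main} are optimal among selection methods.

\subsection{Newton Steps Alone}
Plain Newton steps are known to cycle on some complementarity problems \citep{bengharbia}. The next example exhibits a different obstruction: a selection error travels through the variables without becoming smaller.

\begin{theorem}\label{thm:wave}
Fix any $\nu>0$. For all $k\ge1$ and $n\ge k+3$, there is a pentadiagonal $H$ with spectrum in $[1/25,25]$ such that, for $b\sim N(0,H)$, Algorithm \ref{alg:main} with $q=0$ and $x^{(0)}=0$ satisfies
\[
\frac1n\E\|x^{(k)}-x^*\|_1\ge e^{-Ck}.
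\]
If $k\le c\log n$, then $x^{(k)}\ne x^*$ with probability tending to one. The constants depend only on $\nu$.
\end{theorem}
\begin{proof}
We use independent blocks of even size $\ell\in\{k+2,k+3\}$, completed by an identity block. Within a block, let $\mathcal E$ be the set of even indices, and let $H=A^TA$, where
\[
(Ax)_i=x_i\quad(i\notin\mathcal E),\qquad(Ax)_i=x_i-2x_{i-1}+2x_{i+1}\quad(i\in\mathcal E).
\]
Entries with indices outside the block are zero. Since $(A-I)^2=0$ and $\|A-I\|\le4$, both $\|A\|$ and $\|A^{-1}\|$ are at most $5$.

Let $\epsilon=\min\{1,\nu\}/20$. Take $w_2\in[2\epsilon,2.1\epsilon]$ and $w_i\in[\epsilon,1.1\epsilon]$ for $i\ne2$. Write $w=w^{\rm e}+w^{\rm o}$ for the parts supported on even and odd indices, and put $b=Hw^{\rm e}+\one-w^{\rm o}$. Then $x^*=w^{\rm e}$. Because $H_{\mathcal{EE}}=I$, the map $w\mapsto b$ preserves volume. These values of $b$ therefore have probability at least $e^{-C\ell}$.

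Let $v=Hx-b+\one=H(x-x^*)+w^{\rm o}$. At all points below, $|x_i|,|v_i|\le10\epsilon$, so $z(x)_i=x_i-\nu v_i+\nu\ge0$. A Newton step thus selects $\mathcal I=\{i:x_i>\nu v_i\}$ and solves $v_{\mathcal I}=0$, $x_{\mathcal I^c}=0$. We follow the selected sets.
\begin{itemize}
\item At $x=0$, we have $v_i=-w_i$ for even $i$ and $v_i=w_i+2w_{i+1}-2w_{i-1}$ for odd $i$. Hence, $\mathcal I=\mathcal E\cup\{3\}$.
\item If $\mathcal I=\mathcal E\cup\{i\}$ with $i\ge3$ odd, the new point has $x_i=-w_i<0$, $x_{i+1}=w_{i+1}-2w_i<0$, and $x_{i-1}=w_{i-1}+2w_i>0$. All other entries of $x$ and $v$ are as at $x^*$. The next set is $\mathcal E\setminus\{i+1\}$.
\item If $\mathcal I=\mathcal E\setminus\{i\}$ with $i\ge4$ even, the new point equals $x^*$ except that $x_i=0$. For $i<\ell$, it has $v_i=-w_i<0$, $v_{i+1}=w_{i+1}-2w_i<0$, and $v_{i-1}=w_{i-1}+2w_i>0$. The next set is $\mathcal E\cup\{i+1\}$.
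\end{itemize}
Thus, $|x_{k+2}^{(k)}-x_{k+2}^*|=w_{k+2}\ge\epsilon$. Both claims follow as in Theorem \ref{thm:chain}.
\end{proof}

Theorem \ref{thm:main} applies to these same problems when $\nu\le1/25$. A constant number of proximal gradient steps per iteration therefore reduces the count from $\Omega(\log n)$ to $O(\sqrt{\log n})$.

\subsection{General Designs}
Finally, (A2) cannot simply be deleted, even for sparse and well-conditioned Hessians.

\begin{theorem}\label{thm:tree}
For infinitely many $n$, there are problems satisfying (A1) and (A3) with absolute constants, with at most $66$ nonzero entries in each row of $H$, on which every selection method satisfies
\[
\frac1n\E\|u^{(N)}-x^*\|_1\ge\frac12\,64^{-N}\qquad(N\le\log_{64}n-1).
\]
\end{theorem}
\begin{proof}
Let $B$ be the adjacency matrix of a complete $64$-ary tree. Then $\|B\|\le16$, so $H=I-B/32$ has spectrum in $[1/2,3/2]$ and a nonnegative inverse. Let $b=H\one+\one+\xi$, where the $\xi_i$ are independent and uniform on $[-1/2,1/2]$. By (\ref{eq:compare}), $\E x_i^*\ge1$ for all $i$.

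Except at the leaves, $|b_i|\le17/32<1$. Selection therefore starts at the leaves and rises by at most one level per step. After $N$ steps, the variables at height $N$ are still zero, and there are at least $64^{-N}n/2$ of them.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
In this paper, we proved that noise in the data gives a superlinear rate that does not depend on the dimension, provided that Newton steps are combined with proximal gradient steps and the correlations have short range. The rate $e^{-\Theta(k^2)}$ and the count $\Theta(\sqrt{\log n})$ are sharp among selection methods. We also obtained the upper bound on the count for dense Gaussian designs.

The results have several limitations. They count iterations rather than arithmetic operations. We have not optimized the dependence of the constants, including $q_0$, on the condition number. Assumption (A3) requires continuous noise, so it does not cover binary responses without a perturbation. We have also not proved that Theorem \ref{thm:gauss} is sharp when $m/n$ is bounded. Finally, the example in Theorem \ref{thm:tree} uses a signal whose entries all have the same sign. It remains open whether random signs give dimension-free superlinear convergence for every well-conditioned design.

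\appendix
\section{Proof of Proposition \ref{prop:gauss}}\label{app:structure}
We use two standard facts \citep{davidson}. A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Kt$ with probability at most $2e^{-t^2/2}$. The singular values of a standard Gaussian $m_1\times m_2$ matrix, $m_1\ge m_2$, lie in $\sqrt{m_1}\pm(\sqrt{m_2}+t)$ except with probability $2e^{-t^2/2}$.

Thus, with high probability, $cI\preceq H\preceq CI$, and the column submatrices $A_U$ have smallest singular value at least $c$ for all $|U|\le\log n$. If $m\ge2n$, the latter holds for $A$ itself. Let $r=y-Ax^*$. With high probability,
\begin{align}\label{eq:sizes}
\|x^*\|\le C\|b\|\le C\sqrt n,\qquad c\sqrt m\le\|r\|\le\|y\|\le C\sqrt m.
\end{align}
To see the lower bound when $m\ge2n$, project $r$ onto the orthogonal complement of the range of $A$. When $\lambda_2\ge1/C_0$, use $\|x^*\|\le\|A^Tr\|/\lambda_2$, which gives $\|y\|\le C\|r\|$.

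We write $h(x)=\lambda\|x\|_1+\lambda_2\|x\|^2/2$. The optimality condition is $A^Tr\in\partial h(x^*)$.

\paragraph{Step 1: the margins.}
Condition on an $A$ with the spectral properties above. If $m\ge2n$, then $b$ is Gaussian with covariance at least $cI$, and Lemma \ref{lem:margin} applies directly.

Otherwise, $r$ minimizes the dual objective $\frac12\|r\|^2+h^*(A^Tr)-y^Tr$, where $h^*$ is the convex conjugate. This objective is strongly convex with a $C$-Lipschitz gradient, which is all that the proof of Lemma \ref{lem:margin} uses. Apply the lemma with $g=0$, in an orthonormal basis adapted to the range of $A_U$. The projection of $r$ on that range has density at most $C^{|U|}$, and hence so does $A_U^Tr$. Finally, $|A_i^Tr|$ equals $\lambda-d_i/\nu$ if $x_i^*=0$ and $\lambda+\lambda_2d_i$ otherwise. This proves (\ref{eq:spread}). In particular, all margins are positive with high probability.

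\paragraph{Step 2: the largest coefficient.}
We use a leave-one-out argument, a standard device for Gaussian designs \citep[see, e.g.,][]{celentano}. Replacing $\lambda_2$ by $\max\{\lambda_2,n^{-2}\}$ moves $x^*$ by $O(n^{-3/2})$, so in this step we assume $\lambda_2\ge n^{-2}$.

Let $\Omega=\Sigma^{-1}$ and $u=x^*-x^\circ$. Fix $i$, and put $\zeta=A\Omega e_i/\Omega_{ii}$ and $A'=A-\zeta e_i^T$. Then $\zeta\sim N(0,I/(m\Omega_{ii}))$ is independent of $(A',w)$. Let $r(y',t)=y'-A'u'$ be the residual at the solution of
\[
\min_{u'}\;\tfrac12\|y'-A'u'\|^2+h(x^\circ+u')-tu'_i .
\]
Monotonicity of $\partial h$ shows that $r(\cdot,t)$ is firmly nonexpansive. Strong convexity of $h$ shows that $r(y',\cdot)$ is $n$-Lipschitz. A union bound over $i$ and over a grid of mesh $1/n$ gives, with high probability,
\begin{align}\label{eq:loo}
|\zeta^Tr(\sigma w,t)|\le C\sqrt{\log n}\left(1+\|r(\sigma w,t)\|/\sqrt m\right)\qquad(|t|\le n).
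\end{align}

Put $t_i=\zeta^Tr=(\Omega A^Tr)_i/\Omega_{ii}$, so that $|t_i|\le C\sqrt n$. The optimality condition for (\ref{eq:net}) says that $r=r(\sigma w-u_i\zeta,t_i)$. In particular, $\|r(\sigma w,t_i)\|\le C\sqrt m$ by (\ref{eq:sizes}). Firm nonexpansiveness gives
\[
t_i=\zeta^Tr(\sigma w,t_i)-c_iu_i,\qquad{\rm dist}(\zeta,{\rm range}\,A')^2\le c_i\le\|\zeta\|^2\le C.
\]
If $m\ge2n$, the distance is at least the smallest singular value of $A$, so $c_i\ge c$.

We have $\|A^Tr-\lambda_2u\|_\infty\le C$, and $\|\Omega\|_*\le C$ by Lemma \ref{lem:product}. Together with (\ref{eq:loo}), these give
\[
\|Bu\|_\infty\le C\sqrt{\log n},\qquad B:=\lambda_2\Omega+{\rm diag}(\Omega_{ii}c_i).
\]
In both cases of (B), $cI\preceq B\preceq CI$ and $\|B\|_*\le C$. Hence, $\|B^{-1}\|_*\le C$ and $\|u\|_\infty\le C\sqrt{\log n}$. It follows that $\|A^Tr\|_\infty\le C\sqrt{\log n}$ as well.

\paragraph{Step 3: conditioning on the solution.}
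We use a change of variables of Kac--Rice type. Add an independent $\xi\sim N(0,\varsigma^2I)$ to $b$. For each instance, take $\varsigma>0$ so small that, with high probability, $V^*$ is unchanged and the bounds above remain true with other constants. Since (\ref{eq:flat}) is a property of $(H,V^*)$, it suffices to prove it for this problem.

For fixed $z$, put $x=\pi(z)$, $u=x-x^\circ$, $r=y-Ax$, and let $\mathcal I$ be the support of $x$. The equality $z^*=z$ is equivalent to
\[
\xi=(z-x)/\nu+\lambda_2x-A^Tr .
\]
This is a piecewise affine bijection $z\mapsto\xi$ with Jacobian determinant $\nu^{|\mathcal I|-n}\det H_{\mathcal{II}}$. Given $z^*=z$, the law of $(A,y)$ is therefore its original law, reweighted by $\det H_{\mathcal{II}}$ times a function of $A^Tr$.

Under the original law, the rows of $[A,r]$ are independent copies of a centered Gaussian vector. Regressing $A$ on $r$ shows that
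\[
H=\lambda_2I+E_1+H',\qquad E_1=\frac{A^Trr^TA}{\|r\|^2},
\]
where $H'$ is independent of $(r,A^Tr)$ and has the Wishart law of $\Sigma'^{1/2}X^TX\Sigma'^{1/2}/m$. Here, $X$ is a standard Gaussian $(m-1)\times n$ matrix, and
\[
\Sigma'=\Sigma-E_2,\qquad E_2=\frac{\Sigma uu^T\Sigma}{m\sigma^2+u^T\Sigma u}.
\]
Consequently, given $(z^*,r,A^Tr)$, the law of $H'$ is this Wishart law reweighted by $Z=\det(H'+\lambda_2I+E_1)_{\mathcal{II}}$.

In an eigenbasis of $(\lambda_2I+E_1)_{\mathcal{II}}$, $Z$ is a nonnegative combination of principal minors of a Wishart matrix. Each nonzero minor is a constant times a product of at most $n$ independent chi-squared variables with distinct degrees of freedom. The ratio of its second moment to its squared mean is thus at most $\prod_{l=1}^n(1+2/l)\le4n^2$. By Minkowski's inequality, the same is true of $Z$. By the Cauchy--Schwarz inequality, it suffices to prove (\ref{eq:flat}) under the unweighted law with failure probability $o(n^{-2})$.

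We now regard $V^*,E_1,E_2$ as fixed. By (\ref{eq:sizes}) and Step 2, we may assume that each of $E_1,E_2$ has the form
\begin{align}\label{eq:rankone}
vv^T,\qquad\|v\|\le C,\quad\|v\|_\infty\le C\sqrt{(\log n)/n}.
\end{align}

\paragraph{Step 4: the mean of $Q_j$.}
Expand each factor $T=(1-\nu\lambda_2)I-\nu E_1-\nu H'$ of $Q_j$. There are $3^{j+1}$ products. For a product with $l$ copies of $H'$, apply Wick's formula, which sums over the pairings of the $2l$ copies of $X$.

Each pairing contributes a matrix product multiplied by $m^{-l}(m-1)^{l_1}$ and by $l_2$ traces of matrix products, for some $l_1,l_2$. Altogether, these products use each fixed factor once and use $l$ copies of $\Sigma'$. We bound each trace by $n$ times the product of the norms of its factors. Wick's formula with all fixed matrices equal to $I$ gives
\[
\sum_{\rm pairings}m^{-l}(m-1)^{l_1}n^{l_2}=\E[(X^TX/m)^l]_{11}\le C^l\qquad(l\le1+\log n).
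\]
Therefore, $\E Q_j$ is a linear combination of products of at most $2j+1$ matrices from $\{V^*,\Sigma,E_1,E_2\}$, and the absolute values of its coefficients sum to at most $C^{j+1}$.

Let $K_j$ collect the terms without $E_1$ or $E_2$. Then $\|K_j\|_e\le C^{j+1}$. Every other product has the form $Bvv^TB'$, where $B$ is a product of copies of $V^*$ and $\Sigma$. By (\ref{eq:rankone}), $\|Bv\|_\infty\le C^{j+1}\sqrt{(\log n)/n}$. Hence,
\[
\|(\E Q_j-K_j)_{UU}\|\le C^{j+1}\sqrt{|U|(\log n)/n}.
\]

\paragraph{Step 5: concentration.}
For unit vectors $v,v'$, the function $X\mapsto v^TQ_jv'$ is $C^{j+1}m^{-1/2}$-Lipschitz in the Frobenius norm on the convex set $\{\|X\|\le C\sqrt m\}$. The complement of this set has probability at most $e^{-m}$. Composing the function with the projection onto this set makes it globally Lipschitz. By the Cauchy--Schwarz inequality, this changes its mean by at most $C^{j+1}e^{-m/2}$.

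For each $U$, take a $1/4$-net of the unit sphere of $\R^U$ with at most $9^{|U|}$ points. The norm of a matrix on $\R^U$ is at most twice the maximum of its bilinear form on the net. Over all sets of size $l$, there are at most $(81n)^l$ pairs of net points. Gaussian concentration and a union bound give
\[
\|(Q_j-\E Q_j)_{UU}\|\le C^{j+1}\sqrt{|U|(\log n)/n}
\]
for all $U$ and $j\le\log n$, except with probability $O(n^{-3})$. This proves (\ref{eq:flat}).\qed

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
We work on the event of Proposition \ref{prop:gauss}, and we may assume that $\|T\|\le\rho$ for a constant $\rho<1$. Choose $M=C\sqrt{\log n}\ge\max\{1,\|x^*\|_\infty+2\tau\}$, and define $\Gamma^{(l)}$ by Proposition \ref{prop:path} with $\theta=1/2$. Apply Markov's inequality, conditionally on $A$, to (\ref{eq:spread}) at dyadic thresholds and to (\ref{eq:gamma}). With high probability,
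\begin{align}
\#\{i:d_i\le t\}&\le2n\sqrt t&&(0<t\le1/\log n),\label{eq:count}\\
M^2\sum_i\Gamma_i^{(l)}&\le n2^{-l^2/4}&&((\log n)^{1/4}\le l\le\log n).\label{eq:sum}
\end{align}
The rest of the proof is deterministic, and $n$ is large.

Let $e^{(k)}=z(x^{(k)})-z^*$ and $R_k=\|e^{(k)}\|/\sqrt n$. In this proof, we use the truncated errors
\[
a_i^{(k)}=\min\{|e_i^{(k)}|,M\}\,\one\{|e_i^{(k)}|\ge d_i\}.
\]
In (\ref{eq:delta}), $\delta_i$ is the difference between two affine pieces of soft thresholding, evaluated at $z_i^*$. Hence, $|\delta_i|\le M$, and $\delta_i=0$ if $|e_i^{(k)}|<d_i$. Together with Lemma \ref{lem:linear} and $\phi_i(M)=M$, this gives $|\delta_i|\le C\phi_i(a_i^{(k)})$. Moreover,
\[
e^{(k+1)}=\sum_{j\ge q}\Pi_j\delta,\qquad\Pi_j=T\Lambda_qT\cdots\Lambda_1T(VT)^{j-q},
\]
where the $\Lambda_t$ are diagonal matrices of secant slopes in $[0,1]$. Thus, for large $q_0$,
\begin{align}\label{eq:half}
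R_{k+1}\le\frac{\|a^{(k)}\|}{2\sqrt n}\le\frac{R_k}2 .
\end{align}
Since $R_0\le M$, we have $R_k\le e^{-\sqrt{\log n}}$ after $O(\sqrt{\log n})$ iterations.

Suppose now that $R_k\le R$, where $n^{-3}\le R\le e^{-\sqrt{\log n}}$. Let $U$ be the set of $i$ such that $|z(x)_i-z_i^*|\ge d_i$ at one or more of the $q+2$ points $x$ of this iteration, including $x^{(k)}$ and $x^{(k+1)}$. At each of these points, $\|z(x)-z^*\|\le C\sqrt nR$. We apply (\ref{eq:count}) with $t=R^{4/5}$, and count the variables with larger margins by Chebyshev's inequality. This gives
\begin{align}\label{eq:U}
|U|\le C(q+2)nR^{2/5}.
\end{align}
Outside $U$, the vectors $\delta$ and $a^{(k+1)}$ vanish, and $V$ and the $\Lambda_t$ agree with $V^*$.

Write each of the $j$ diagonal factors of $\Pi_j$ as $V^*+\Delta$, where $\Delta$ is supported on $U$ and $\|\Delta\|\le1$. Then $(\Pi_j)_{UU}$ is a sum of $2^j$ products
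\[
(Q_{j_1})_{UU}\Delta_1(Q_{j_2})_{UU}\cdots\Delta_{l-1}(Q_{j_l})_{UU},\qquad\sum_t(j_t+1)=j+1.
\]
For $j\le\log n$, replace each $Q$ by the corresponding $K$, and call the sum $\tilde\Pi_j$. By (\ref{eq:flat}) and (\ref{eq:U}), replacing one factor at a time gives
\[
\|\tilde\Pi_j\|_e\le C^{j+1},\qquad\|(\Pi_j)_{UU}-\tilde\Pi_j\|\le C^{j+1}R^{1/6}.
\]
Choose a constant $c_1\le1/3$ so that the last bound is at most $\rho^jR^{1/7}$ for $j\le c_1\log(1/R)$. For these $j$, we have $\|\tilde\Pi_j\|\le2\rho^j$. A weighted geometric mean of the two resulting entrywise bounds gives
\[
|(\tilde\Pi_j)_{ii'}|\le\min\{2\rho^j,\ C^{j+1}e^{-|i-i'|/C_0}\}\le C\rho^{j/2}\omega_{ii'}.
\]
The matrices $\Pi_j$ with $j>c_1\log(1/R)$ have total norm at most $CR^c$. Hence, for large $q_0$ and a constant $0<c_2<1$,
\[
a^{(k+1)}\le\frac14W\phi(a^{(k)})+\eta^{(k)},\qquad\|\eta^{(k)}\|\le C\sqrt nR^{1+c_2}.
\]
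By (\ref{eq:half}), this inequality holds with the same $R$ at all later iterations.

We apply Proposition \ref{prop:path} starting at time $k$. Since the truncated errors are at most $M$, we have $\hat a=0$, and we may replace $\Gamma_i^{(l)}$ by $\min\{\Gamma_i^{(l)},1\}$. Using $\|W\|\le1$, (\ref{eq:sum}), and (\ref{eq:half}), we obtain
\[
R_{k+l+1}\le2^{-l^2/8}+CR^{1+c_2}\le R^{1+c_2/2},\qquad l=\big\lceil5\sqrt{\log(1/R)}\,\big\rceil .
\]
Thus, $O(\sqrt{\log(1/R)})$ iterations multiply $\log(1/R)$ by $1+c_2/2$. These costs form a geometric series, so $R_k\le n^{-3}$ after $O(\sqrt{\log n})$ iterations in total. At that point, (\ref{eq:U}) with $R=n^{-3}$ gives $|U|<1$. Therefore, $\delta=0$ and $x^{(k+1)}=x^*$.\qed

\end{document}
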